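# OPTIMAL SIMULATION MODELS FOR PAC LEARNING OF PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**— When all policies in a class are evaluated on the same simulation noise, the uniform error of the value estimates depends on the simulation model. Jain and Varaiya asked which model is best. For every MDP or POMDP, policy class, horizon and sample size, we determine up to a universal constant the least error that any model can guarantee for all bounded returns. The answer involves only the transition probabilities. We then show that Gumbel-max sampling, which does not depend on the class, is always within a factor $O(K)$ of the best model, where $K$ is the number of actions. No fixed sampling rule has a factor of smaller order. Gumbel-max sampling also attains the Vapnik–Chervonenkis entropy bound of every other model, with no dependence on $K$. The inverse-c.d.f. model can be worse than the best by a factor of order $\sqrt n$ on $n$ runs, even with two actions.

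## I. INTRODUCTION

Policy search in a large Markov decision process (MDP) is often done by simulation. One draws $n$ noise sequences, runs every policy $\pi$ of a class $\Pi$ on these same sequences, and averages the rewards to get an estimate $\hat V_n(\pi)$ of the value $V(\pi)$. A maximizer of $\hat V_n$ is nearly optimal if

$$\sup_{\pi\in\Pi}|\hat V_n(\pi)-V(\pi)|$$

is small. This is the uniform convergence problem of probably approximately correct (PAC) learning, with one difference. The class of functions being averaged depends on how the simulator turns noise into transitions, and that is ours to choose.

Jain and Varaiya [11] studied the *simple* simulation model, which inverts the c.d.f. of the next state. They asked whether it has the least complexity among all models, since a less complex model would need fewer samples. They also suggested that the induced transition probabilities are the fundamental object, rather than the simulation functions. This leaves two problems: to express the error of the best model through the transition probabilities, and to find one model that is nearly best for every class.

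We solve both problems for the error $e_n(h)$ of a model $h$ against the worst bounded return. Theorem 1 shows that $\inf_h e_n(h)$ is of order $\Gamma_n/n$, where $\Gamma_n$ is defined from the transition probabilities alone. Theorems 2 and 3 show that the Gumbel-max model $g$ satisfies

$$e_n(g)\le CK\,e_{Kn}(h)\le CK\,e_n(h),\qquad e_n(g)\le C\Big(e_n(h)+\frac{L_n(h)}{n}\Big)$$

for every model $h$, including one designed for the given process and class. Here $K$ is at most the number of actions, $L_n(h)$ is the annealed entropy of $h$, and $C$ is universal. Neither the horizon nor the size of the state space appears, and no regularity is assumed. Theorem 4 shows that the factor $K$ is necessary, and that the simple model has no such guarantee.

Earlier uniform bounds concern a given model. They cover trajectory trees [12], Lipschitz simulators [16], [18], and simulators of bounded computational complexity [5]. The examples in [16] and [5] show that a policy class of small dimension is not enough. Guarantees for common random numbers are classical for the variance of a comparison [10].

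Correlated sampling is known to be within a factor two of optimal for every *pair* of distributions [13], [3]. A disagreement bound for several distributions is given in [2], and we use it below. Gumbel-max simulation of decision processes appears in [17], [18]. To our knowledge, the least uniform error over all models has not been characterized before, and no model has been shown to compete with all others on every class.

## II. PRELIMINARIES

Throughout, $c$ and $C$ denote positive universal constants. Let $\mathcal X$ be a countable alphabet and $T$ a finite horizon. A *history* is a word $v$ of length less than $T$, and a *trajectory* is a word of length $T$. Each policy $\pi\in\Pi$ specifies a law $p_\pi(\cdot|v)$ for the next letter. We write $p_\pi(v)$ for the resulting probability of the prefix $v$. We take $\Pi$ countable to avoid questions of measurability. Put

$$K:=\sup_v\ \dim\operatorname{span}\{p_\pi(\cdot|v):\pi\in\Pi\}.$$

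For an MDP with action space $A$, the letters are states, beginning with the initial state. If $v$ ends in $x$, then $p_\pi(\cdot|v)=\sum_a\pi(x,a)P_a(x,\cdot)$. For a partially observable MDP (POMDP), a letter consists of an action, the next state and the next observation. Its policies may be nonstationary and have memory. In both cases $K\le|A|$. Markov games are included by taking $A$ to be the set of joint actions.

For a finite nonempty $S\subseteq\Pi$, define

$$m_S(v):=\prod_{t\le |v|}\min_{\pi\in S}p_\pi(v_t|v_{<t}),\qquad \delta_S(v):=1-\sum_y\min_{\pi\in S}p_\pi(y|v),$$

$$\Delta(S):=1-\sum_{x\in\mathcal X^T}m_S(x)=\sum_v m_S(v)\,\delta_S(v).\tag{1}$$

The last sum is over histories, and the identity follows by telescoping. For two policies, $\Delta(\pi,\pi')$ is, up to normalization, the adapted total variation distance [9], [1].

The kernel $\min(s,t)$ on $[0,1]$ is positive semidefinite, and sums and products preserve this property. Hence there is a centered Gaussian process $(G_\pi)_{\pi\in\Pi}$ with covariance $1-\Delta(\pi,\pi')$. It satisfies

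$$\mathbb E(G_\pi-G_{\pi'})^2=2\Delta(\pi,\pi').$$

For a random subset $H$ of $\Pi$, with independent copies $H^1,H^2,\dots$, define its *depth*

$$D_n(H):=\mathbb E\sup_\pi\sum_{i=1}^n\mathbf 1\{\pi\in H^i\}.$$

Depths can be compared through hitting probabilities.

*Lemma 1:* Let $b\ge1$. If $\Pr\{H'\cap S\ne\emptyset\}\le b\Pr\{H\cap S\ne\emptyset\}$ for all finite $S$, then $D_n(H')\le bD_n(H)$.

*Proof:* By monotone convergence we may take $\Pi$ finite. For an integer-valued function $u$ on $\Pi$,

$$\max_\pi\big(u(\pi)+\mathbf 1\{\pi\in H\}\big)=\max u+\mathbf 1\{H\cap\operatorname{argmax}u\ne\emptyset\}.$$

If $b=1$, we can therefore replace the copies of $H'$ by copies of $H$ one at a time, conditioning on the others, without decreasing the expectation. In general, let $H''$ equal $H'$ with independent probability $1/b$ and be empty otherwise. The first case gives $D_n(H'')\le D_n(H)$, and Jensen's inequality gives $D_n(H'')\ge D_n(H')/b$. ■

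We also need a comparison of Sudakov–Fernique type. Its proof uses the soft-maximum method, as in [8], and is in the appendix.

*Lemma 2:* Let $Y$ and $Z$ be centered random vectors indexed by a finite set $\Lambda$. Suppose that each is either Gaussian or $[-1,1]^\Lambda$-valued, that $Z$ and $-Z$ have the same law, and that

$$\mathbb E(Y_a-Y_b)^2\le\mathbb E(Z_a-Z_b)^2\le2\qquad(a,b\in\Lambda).$$

Then, for independent copies,

$$\mathbb E\max_a\sum_{i=1}^nY^i_a\le3\Big(\mathbb E\max_a\sum_{i=1}^nZ^i_a+\log|\Lambda|\Big).$$

Finally, every finite set of vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule. Such a basis is called a barycentric spanner [4].

## III. SIMULATION MODELS

*Definition 1 (Simulation model):* A simulation model $h$ is a family of processes $X^\pi=(X^\pi_1,\dots,X^\pi_T)$, $\pi\in\Pi$, adapted to one filtration $(\mathcal F_t)$, such that

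$$\Pr\{X^\pi_t=y\mid\mathcal F_{t-1}\}=p_\pi(y|X^\pi_{<t}).$$

This includes every engine $x_{t+1}=h(x_t,P_\pi,\omega_{t+1})$ of the kind considered in [11]. It also includes engines that remember past noise or depend on the whole class.

A *return* is a measurable function $r:\mathcal X^T\times[0,1]\to[0,1]$. Its second argument is reward noise $\xi$, which is uniform, independent of the trajectories, and common to all policies. A *run* is one draw of $((X^\pi)_{\pi},\xi)$. Given $n$ independent runs, put

$$V(\pi):=\mathbb E\,r(X^\pi,\xi),\qquad \hat V_n(\pi):=\frac1n\sum_{i=1}^n r(X^{\pi,i},\xi^i),$$

$$e_n(h):=\sup_r\ \mathbb E\sup_{\pi\in\Pi}|\hat V_n(\pi)-V(\pi)|.$$

Normalized discounted and average rewards over $T$ steps are returns. Conversely, every return is a terminal reward once the hidden state is enlarged to store the trajectory and $\xi$. Thus $e_n(h)$ is the error that $h$ can guarantee if nothing is known about how rewards are produced.

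By the bounded differences inequality, for each return the uniform error is at most $e_n(h)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. Splitting the runs into blocks shows that $e_{kn}(h)\le e_n(h)$ for every integer $k\ge1$.

We say that $S\subseteq\Pi$ *splits* in a run if its members do not all have the same trajectory. For finite $S$, put

$$s_S(v):=\sum_y\Big(\max_{\pi\in S}p_\pi(y|v)-\min_{\pi\in S}p_\pi(y|v)\Big).$$

*Definition 2 (Stable model):* A model is stable if the following holds for every finite $S$ and every history $v$. On the event that all members of $S$ have followed $v$, the probability given $\mathcal F_{|v|}$ that their next letters are not all equal is at most $s_S(v)$.

The *Gumbel-max model* draws independent standard exponentials $E_{t,y}$ and sets

$$X^\pi_t:=\operatorname*{argmin}_y\ E_{t,y}/p_\pi(y|X^\pi_{<t}).$$

It is stable by the following argument from [2, Lemma 16]. Let $\ell$ and $u$ be the pointwise minimum and maximum of the laws at $v$. All members of $S$ choose $y$ if $E_{t,y}/\ell(y)<E_{t,z}/u(z)$ for every $z\ne y$. This event has probability at least $\ell(y)/\sum u$. So they disagree with probability at most $1-\sum\ell/\sum u\le s_S(v)$.

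In a POMDP it is enough to choose the *action* in this way, and to pass the same fresh seed to a black-box simulator of the environment for every policy. This model is also stable. From a common history the letters differ only if the actions do, and $s_S(v)$ equals the corresponding sum over actions.

*Lemma 3:* Let $S$ be finite. In every model, $\Pr\{S\text{ splits}\}\ge\Delta(S)$. In a stable model,

$$\Pr\{S\text{ splits}\}\le\min(K,|S|)\,\Delta(S).$$

*Proof:* By induction on the length of a word $v$, all members of $S$ follow $v$ with probability at most $m_S(v)$. Summing over trajectories gives the first claim.

Let $k=\min(K,|S|)$. We show that $s_S(v)\le k\delta_S(v)$. Both sides vanish if $\delta_S(v)=0$. Otherwise write $p_\pi(\cdot|v)=\ell+\delta_S(v)q_\pi$, where $\ell$ is the pointwise minimum and the $q_\pi$ are probability vectors.

The families $(q_\pi)$ and $(p_\pi(\cdot|v))$ have the same affine dimension. Both consist of probability vectors, so they also have the same linear dimension, which is at most $k$. Each $q_\pi$ is bounded pointwise by the sum of the elements of a barycentric spanner of $(q_\pi)$. Hence

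$$s_S(v)=\delta_S(v)\sum_y\max_\pi q_\pi(y)\le k\delta_S(v).$$

By stability and (1), $\Pr\{S\text{ splits}\}\le\sum_vm_S(v)s_S(v)\le k\Delta(S)$. ■

Our last model depends on the class. An *anchor map* is a map $\alpha:\Pi\to\Pi$ with finite range $\Lambda$ that fixes each element of $\Lambda$. The *cell* of an anchor $\mu\in\Lambda$ is $\Pi_\mu:=\alpha^{-1}(\mu)$.

*Definition 3 (Anchored model):* In the model $h_\alpha$, a policy $\pi\in\Pi_\mu$ with history $v$ takes step $t$ as follows. It proposes the Gumbel-max letter $y$ for the law $p_\mu(\cdot|v)$. It accepts $y$ if $U_tp_\mu(y|v)\le p_\pi(y|v)$, where $U_t$ is a fresh uniform variable shared by all policies. Otherwise it uses fresh noise to draw from the law proportional to $(p_\pi(\cdot|v)-p_\mu(\cdot|v))_+$.

Each step is the classical maximal coupling, in the form used for speculative sampling [14]. It outputs $y$ with probability $\min(p_\pi,p_\mu)(y|v)+(p_\pi-p_\mu)_+(y|v)=p_\pi(y|v)$, so $h_\alpha$ is a simulation model.

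## IV. THE BEST SIMULATION MODEL

Fix an anchor map $\alpha$. For an anchor $\mu$, draw a trajectory $X$ from $p_\mu$ and independent uniforms $U_1,\dots,U_T$. Define

$$H_\mu:=\{\pi\in\Pi_\mu:\ U_t\,p_\mu(X_t|X_{<t})>p_\pi(X_t|X_{<t})\text{ for some }t\}.$$

Conditioning on $X$ gives, for finite $S\subseteq\Pi_\mu$,

$$\Pr\{H_\mu\cap S\ne\emptyset\}=\Delta(S\cup\{\mu\}).\tag{2}$$

The *simulation complexity* of $\Pi$ is $\Gamma_n:=\inf_\alpha\Gamma_n(\alpha)$, where

$$\Gamma_n(\alpha):=\sqrt n\Big(1+\mathbb E\max_{\mu\in\Lambda}G_\mu\Big)+\log|\Lambda|+\max_{\mu\in\Lambda}D_n(H_\mu).\tag{3}$$

This quantity depends only on the laws $p_\pi(\cdot|v)$. The first two terms measure the cost of estimating the values of the anchors. The last measures in how many runs a single policy can be forced to leave its anchor. The division into a Gaussian part and a part without cancellation follows the pattern of the decomposition theorems for a fixed process [6].

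For any model $h$, write $H^h_\mu:=\{\pi\in\Pi_\mu:X^\pi\ne X^\mu\}$.

*Lemma 4:* Suppose that in the model $h$ any two anchors $\mu,\mu'$ split with probability at most $2\Delta(\mu,\mu')$. Then

$$ne_n(h)\le\sqrt n+6\sqrt n\,\mathbb E\max_{\mu\in\Lambda}G_\mu+7\log|\Lambda|+3\max_{\mu\in\Lambda}D_n(H^h_\mu).$$

*Proof:* Fix a return. Let $Y_\mu=r(X^\mu,\xi)-V(\mu)$ and $\Sigma_\mu=\sum_iY^i_\mu$. Then

$$\mathbb E(Y_\mu-Y_{\mu'})^2\le\Pr\{X^\mu\ne X^{\mu'}\}\le\mathbb E(G_\mu-G_{\mu'})^2.$$

For a fixed anchor $\mu_0$ we have $\max|\Sigma_\mu|\le|\Sigma_{\mu_0}|+\max\Sigma_\mu+\max(-\Sigma_\mu)$. Lemma 2, applied to $Y$ and to $-Y$ with $Z=G$, gives

$$\mathbb E\max_\mu|\Sigma_\mu|\le\sqrt n+6\Big(\sqrt n\,\mathbb E\max_\mu G_\mu+\log|\Lambda|\Big).\tag{4}$$

Let $W_\mu=\sup_{\pi\in\Pi_\mu}\sum_i\mathbf 1\{X^{\pi,i}\ne X^{\mu,i}\}$, so that $\mathbb EW_\mu=D_n(H^h_\mu)$. For $\pi\in\Pi_\mu$,

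$$n|\hat V_n(\pi)-V(\pi)|\le|\Sigma_\mu|+W_\mu+\mathbb EW_\mu.\tag{5}$$

Deleting one run lowers $W_\mu$ by zero or one, and these $n$ decrements sum to at most $W_\mu$. Such *self-bounding* functions of independent variables satisfy $\log\mathbb Ee^{W}\le(e-1)\mathbb EW$ [7, Theorem 6.12]. Therefore

$$\mathbb E\max_\mu W_\mu\le\log\sum_\mu\mathbb Ee^{W_\mu}\le\log|\Lambda|+(e-1)\max_\mu\mathbb EW_\mu.$$

Combine this with (4) and (5). ■

The next lemma is the converse. It extracts good anchors from any model with small error.

*Lemma 5:* There is a universal constant $\kappa$ with the following property. For every model $h$ and every $n$, there are a number $B$ with $\sqrt n\le B\le6ne_n(h)$ and an anchor map $\alpha$ such that

(i) $\log|\Lambda|\le B$;

(ii) $\Pr_h\{X^\pi\ne X^{\alpha(\pi)}\}\le\kappa B/n$ for all $\pi$;

(iii) $\sqrt n\,\mathbb E\max_{\mu\in\Lambda}G_\mu\le6B$;

(iv) $D_n(H_\mu)\le(\kappa+2)B$ for all $\mu\in\Lambda$.

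*Proof:* Let $\sigma_i(x)$, for $i\le n$ and $x\in\mathcal X^T$, be independent fair signs, independent of the trajectories. Put

$$Z^i_\pi:=\sigma_i(X^{\pi,i}),\qquad R:=\mathbb E\sup_\pi\sum_iZ^i_\pi,\qquad B:=R+\sqrt n.$$

The binary digits of $\xi^i$ can supply the signs $\sigma_i(\cdot)$. So $(1+\sigma(x))/2$ is a return, and every policy has value $1/2$ for it. This gives $R\le2ne_n(h)$. A sum of $n$ fair signs has mean absolute value at least $\sqrt n/2$, so also $\sqrt n\le4ne_n(h)$. Hence $B\le6ne_n(h)$.

Let $\rho(\pi,\pi')=\Pr_h\{X^\pi\ne X^{\pi'}\}$ and $w=\kappa B/n$. The process $Z$ is symmetric, and $\mathbb E(Z_\pi-Z_{\pi'})^2=2\rho(\pi,\pi')$.

Suppose that $N=\lceil e^B\rceil$ policies have pairwise $\rho$-distances greater than $w$. Apply Lemma 2 to these policies, with $Y$ a vector of independent centered Gaussians of variance $w$. The expected maximum of $N$ independent standard Gaussians is at least $c_0\sqrt{\log N}$ for a universal $c_0>0$. Since $B\le\log N\le2B$, we get

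$$c_0\sqrt\kappa\,B\le c_0\sqrt{nw\log N}\le3(R+\log N)\le9B.$$

This is impossible for $\kappa=(10/c_0)^2$. With this choice, there is a maximal set $\Lambda$ with pairwise distances greater than $w$, and it satisfies (i). Mapping each policy to a nearest element of $\Lambda$ gives (ii).

By Lemma 3, $\Delta(\pi,\pi')\le\rho(\pi,\pi')$. Lemma 2 with $Y=G$ now gives $\sqrt n\,\mathbb E\max_\Lambda G\le3(R+\log|\Lambda|)\le6B$, which is (iii).

For (iv), Lemma 1, Lemma 3 and (2) give $D_n(H_\mu)\le D_n(H^h_\mu)$. By (ii) and symmetrization with independent fair signs $\tau_i$,

$$D_n(H^h_\mu)\le nw+2\,\mathbb E\sup_{\pi\in\Pi_\mu}\sum_i\tau_i\mathbf 1\{X^{\pi,i}\ne X^{\mu,i}\}.$$

It remains to show that the last expectation is at most $R$. Restrict to a finite subset of the cell containing $\mu$, and condition on all trajectories. We replace the $i$th summand by $\sigma_i(X^{\pi,i})$, one index at a time.

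Condition on the other summands, and let $u(\pi)$ be their sum. If all policies agree with $\mu$ in run $i$, the replacement leaves the expected maximum unchanged. Otherwise, let $\pi_0$ maximize $u$ among the policies that agree with $\mu$ in run $i$, and let $\pi_1$ maximize it among those that do not. The signs $Z^i_{\pi_0}$ and $Z^i_{\pi_1}$ are independent. By Jensen's inequality,

$$\mathbb E\max\{u(\pi_0),\,u(\pi_1)+\tau_i\}\le\mathbb E\max\{u(\pi_0)+Z^i_{\pi_0},\,u(\pi_1)+Z^i_{\pi_1}\}.$$

The left side is the expected maximum before the replacement. The right side is at most the expected maximum after it. This proves (iv). ■

We can now identify the error of the best model.

*Theorem 1:* For every process, policy class, horizon and $n$,

$$c\,\frac{\Gamma_n}{n}\ \le\ \inf_he_n(h)\ \le\ \inf_\alpha e_n(h_\alpha)\ \le\ 7\,\frac{\Gamma_n}{n}.$$

*Proof:* For any model $h$, Lemma 5 gives $\Gamma_n\le(\kappa+10)B\le6(\kappa+10)\,ne_n(h)$.

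In the model $h_\alpha$ the anchors always accept, so they follow the Gumbel-max model. By Lemma 3 they satisfy the hypothesis of Lemma 4. A policy follows its anchor until its first rejection. At that step it takes a different letter, since the residual law gives no mass to a rejected proposal. Thus $H^{h_\alpha}_\mu$ has the law of $H_\mu$, and Lemma 4 gives $ne_n(h_\alpha)\le7\Gamma_n(\alpha)$. ■

*Remarks.* 1. For stationary policies in an MDP, $h_\alpha$ computes the next state from the policy, the current state and fresh noise. So an engine with memory can gain at most a constant factor over those without.

2. Taking $T=1$, with whole trajectories as letters, Theorem 1 also characterizes the best among all couplings of the trajectory laws, sequential or not.

## V. ONE MODEL FOR ALL POLICY CLASSES

The anchors of Theorem 1 depend on $\Pi$ and $n$, and they may be hard to find. For a stable model they are needed only in the analysis.

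*Theorem 2:* Suppose $K<\infty$. Let $g$ be the Gumbel-max model, or any stable model. Then for every model $h$ and every $n$,

$$e_n(g)\le\frac{7\,\Gamma_{Kn}}{n}\le CK\,e_{Kn}(h)\le CK\,e_n(h).$$

*Proof:* Fix an anchor map and an anchor $\mu$. Let $\tilde H_\mu$ be the union of $K$ independent copies of $H_\mu$. For finite $S\subseteq\Pi_\mu$, write $\Delta=\Delta(S\cup\{\mu\})$. By Lemma 3 and (2),

$$\Pr\{H^g_\mu\cap S\ne\emptyset\}\le\min(1,K\Delta)\le2\big(1-(1-\Delta)^K\big)=2\Pr\{\tilde H_\mu\cap S\ne\emptyset\}.$$

Lemma 1 gives $D_n(H^g_\mu)\le2D_n(\tilde H_\mu)\le2D_{Kn}(H_\mu)$. By Lemma 3 for pairs, Lemma 4 applies to $g$ and yields $ne_n(g)\le7\Gamma_{Kn}(\alpha)$. Take the infimum over $\alpha$, and apply Theorem 1 with $Kn$ runs. ■

For instance, if some model has error at most $\sqrt{d/n}$ for all $n$, then $O(Kd/\epsilon^2)$ Gumbel-max runs give error $\epsilon$.

The dependence on $K$ disappears if the competing model is measured by the number of its distinct behaviors. Let $N_n$ be the number of distinct tuples $(X^{\pi,1},\dots,X^{\pi,n})$, $\pi\in\Pi$, under $h$. The *annealed entropy* of $h$ is $L_n(h):=\log\mathbb EN_n$. For a single run, let $N(S)$ be the number of distinct trajectories of the policies in $S$. The following lemma is proved in the appendix.

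*Lemma 6:* If $g$ is stable, $h$ is any model and $S$ is finite and nonempty, then

$$\Pr\nolimits_g\{S\text{ splits}\}\le3\,\mathbb E_h[N(S)-1].$$

*Theorem 3:* Let $g$ be stable. The value $K=\infty$ is allowed. For every model $h$ and every $n$,

$$e_n(g)\le C\Big(e_n(h)+\frac{L_n(h)}n\Big)\qquad\text{and}\qquad e_n(g)\le C\sqrt{\frac{1+L_n(h)}{n}}.$$

*Proof:* Write $L=L_n(h)$, which we may assume finite. Take $B$ and $\alpha$ from Lemma 5 for $h$, and let $w=\kappa B/n$. By Lemmas 3, 4 and 5, the first inequality follows once we show that

$$D_n(H^g_\mu)\le C(B+L)\tag{6}$$

for each anchor $\mu$. By monotone convergence we may replace the cell by a finite subset $\Pi'$ containing $\mu$. Let $H^1,\dots,H^n$ be independent copies of $H^g_\mu\cap\Pi'$.

A run of $h$ partitions $\Pi'$ into blocks of policies with the same trajectory. For $Q\subseteq\Pi'\setminus\{\mu\}$, let $\nu(Q)$ be the probability that $Q$ is a block. For $S\subseteq\Pi'$, Lemma 6 applied to $S\cup\{\mu\}$ reads

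$$\Pr\{H^1\cap S\ne\emptyset\}\le3\sum_{Q:\,Q\cap S\ne\emptyset}\nu(Q).$$

Let $1\le k\le n$. Apply this inequality to each of $k$ sets in turn, with $S$ the intersection of the other $k-1$. We obtain

$$\Pr\{H^1\cap\dots\cap H^k\ne\emptyset\}\le3^kd_k,\qquad d_k:=\sum_{Q_1\cap\dots\cap Q_k\ne\emptyset}\ \prod_{j=1}^k\nu(Q_j).\tag{7}$$

Here $d_k$ is the expected number of distinct tuples that $\Pi'$ produces in $k$ runs of $h$ and that differ from the tuple of $\mu$ in every run.

To bound $d_k$, take $m=18n$ runs of $h$. For each set $I$ of $k$ runs and each such tuple on $I$, choose a policy that produces the tuple, using only the runs in $I$. Call the pair formed by $I$ and the tuple *good* if this policy differs from $\mu$ in at most $2mw$ of the other runs. By Lemma 5(ii) and Markov's inequality, the expected number of good pairs is at least $\binom mkd_k/2$.

On the other hand, a good pair is determined by $I$ and the full $m$-tuple of its chosen policy. That $m$-tuple differs from the one of $\mu$ in at most $k+2mw$ runs, and $I$ is a subset of these runs. So there are at most $2^{k+2mw}N_m$ good pairs. Splitting the runs into 18 independent blocks gives $\mathbb EN_m\le e^{18L}$. Hence

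$$\binom mkd_k\le2^{1+k+36\kappa B}e^{18L}.\tag{8}$$

Since $\binom nk/\binom mk\le18^{-k}$, a union bound with (7) and (8) gives

$$\Pr\Big\{\max_{\pi}\sum_{i=1}^n\mathbf 1\{\pi\in H^i\}\ge k\Big\}\le\binom nk3^kd_k\le3^{-k}\,2^{1+36\kappa B}e^{18L}.$$

Summing the minimum of this bound and one over $k$ proves (6).

Finally, symmetrization, the maximal inequality for finitely many Rademacher sums and Jensen's inequality give $e_n(h)\le2\sqrt{2(L+\log2)/n}$. Together with $e_n(g)\le1$, this yields the second inequality. ■

On a finite state space, Gumbel-max sampling therefore attains the pseudo-dimension bound of the least complex model, whichever model that is.

*Corollary 1:* Consider stationary policies in an MDP with finite state space $\mathcal X$. Suppose that some model $x_{t+1}=f_\pi(x_t,\omega_{t+1})$ has simulation functions of pseudo-dimension at most $d$, where $d\ge1$. Then every stable model satisfies $e_n(g)\le C\sqrt{d\log(2nT|\mathcal X|)/n}$.

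*Proof:* Given the initial states and the noise, the trajectories of $\pi$ are determined by at most $nT|\mathcal X|^2$ comparisons $f_\pi(x,\omega^i_t)>y$. Sauer's lemma gives $N_n\le(nT|\mathcal X|^2+1)^d$. Apply Theorem 3. ■

For finite-dimensional classes, such as the convex classes of [11], no condition on the state space or the initial distribution is needed.

*Corollary 2:* Suppose that the functions $(v,y)\mapsto p_\pi(y|v)$ span a space of dimension $d$. Then every stable model satisfies $e_n(g)\le C\sqrt{d\log(2dTn)/n}$.

*Proof:* We may take $\Pi$ finite. Expand these functions in a barycentric spanner. Divide the coefficient cube $[-1,1]^d$ into cubes of side $1/(dTn)$, and choose one anchor in each occupied cube. Then $|\Lambda|\le(2dTn)^d$.

Each cell $S$ has $s_S(v)\le1/(Tn)$ for all $v$. It therefore splits with probability at most $1/n$, and $D_n(H^g_\mu)\le1$. Apply Lemma 4, using $\mathbb E\max_\Lambda G\le\sqrt{2\log|\Lambda|}$ and $e_n(g)\le1$. ■

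## VI. LIMITS OF FIXED SAMPLING RULES

Let $\mathcal X=\{0,1,2,\dots\}$. A *fixed sampling rule* is a function $\phi(v,p,\omega)$, chosen before the process and the class, whose value has law $p$ when $\omega$ is uniform. It defines the model

$$X^\pi_t=\phi\big(X^\pi_{<t},\,p_\pi(\cdot|X^\pi_{<t}),\,\omega_t\big)$$

with independent uniform $\omega_t$. The Gumbel-max model is of this form. So is the simple model, for which $\phi(v,p,\omega)=\min\{y:\sum_{z\le y}p(z)\ge\omega\}$.

We use a case of the simplex-lattice coloring lemma of Mirzakhani and Vondrák [15, Proposition 1]. Write $\mathbf e_j$ for the $j$th unit vector.

*Lemma 7 ([15]):* Let $K\ge2$. Label each $z\in\mathbb Z_+^K$ of sum $K$ by an index $j$ with $z_j>0$. Then, for at least half of the vectors $b\in\mathbb Z_+^K$ of sum $K-1$, the points $b+\mathbf e_1,\dots,b+\mathbf e_K$ do not all have the same label.

*Theorem 4:* Fix $n\ge1$.

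(a) For every fixed sampling rule $\phi$ and every $K\ge2$, there are a finite MDP with $K$ actions, a policy class and a model $h$ such that

$$e_n(\phi)\ge\frac19,\qquad e_m(h)\le\frac2K+\frac1{\sqrt m}\quad\text{for all }m.$$

In particular, $e_n(\phi)\ge(K/27)\,e_n(h)$ if $n\ge K^2$.

(b) There are a finite MDP with two actions and a segment of policies for which the simple model has $e_n\ge1/3$, while every stable model has $e_m\le C/\sqrt m$ for all $m$.

Both lower bounds are attained with a deterministic reward of the last state.

*Proof:* (a) Let $T=2$. The initial state $x$ is uniform on $M$ states, each of which has its own $K$ successors. Under $\phi$, all policies have the same initial state in a run.

For almost every $\omega$, the map $z\mapsto\phi(x,z/K,\omega)$ is a labeling as in Lemma 7. By averaging, there is a vector $b_x$ of sum $K-1$ such that the laws $(b_x+\mathbf e_j)/K$, $j\le K$, produce at least two different successors with probability at least $1/2$. Let action $j$ at $x$ have the transition law $(b_x+\mathbf e_j)/K$. Let $\Pi$ consist of all deterministic policies.

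Give the successors independent fair rewards in $\{0,1\}$. Given the initial states, each run has probability at least $1/4$ that both rewards can be obtained by a choice of action.

Suppose that the $n$ initial states are distinct. Take two policies that choose the best and the worst action for each run, and that agree at all other states. Their estimates differ by the fraction of runs in which both rewards can be obtained. Their values differ by at most $n/M$. Hence

$$2\,\mathbb E\sup_\pi|\hat V_n(\pi)-V(\pi)|\ge\frac14\Big(1-\frac{n^2}M\Big)-\frac nM.$$

For large $M$, some fixed reward therefore gives expected error at least $1/9$.

The model $h$ uses a common initial state and tosses one coin for all policies. With probability $1-1/K$, they all move to one successor drawn from $b_x/(K-1)$. Otherwise, a policy with action $j$ moves to successor $j$. Any two values differ by at most $1/K$. Any two estimates differ by at most the fraction of runs with the second outcome. Comparing with one fixed policy gives $e_m(h)\le2/K+1/\sqrt m$.

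(b) Consider one step from a fixed state. The first action leads to state $0$, and the second to a uniform state in $\{1,\dots,M\}$. Policy $\theta$ takes the first action with probability $\theta$, for rational $\theta\in[0,1/4]$. The simple model gives

$$X^\theta=0\ \text{ if }\omega\le\theta,\qquad X^\theta=\Big\lceil M\,\frac{\omega-\theta}{1-\theta}\Big\rceil\ \text{ otherwise}.$$

Fix distinct parameters $\theta_1,\dots,\theta_N$. Almost surely the numbers $(\omega^i-\theta_j)/(1-\theta_j)$ are all distinct. So, with probability tending to one as $M\to\infty$, the nonzero states $X^{\theta_j,i}$ are all distinct.

Let $r(0)=1$, and let $r(1),\dots,r(M)$ be independent fair bits. Given such noise, the events $\{\hat V_n(\theta_j)=1\}$ are independent, and each has probability at least $2^{-n}$. For large $N$, one of them occurs with probability close to one. Meanwhile $\sup_\theta V(\theta)\to5/8$ in probability as $M\to\infty$. Choosing first $N$ and then $M$ large, we find a fixed reward with expected error at least $1/3$.

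Now let $h$ draw independent uniform variables $U\in[0,1]$ and $Y\in\{1,\dots,M\}$, and set $X^\theta=0$ if $U\le\theta$ and $X^\theta=Y$ otherwise. Every return then has the form

$$r(Y,\xi)+\mathbf 1\{U\le\theta\}\big(r(0,\xi)-r(Y,\xi)\big).$$

After symmetrization, order the runs by $U^i$. Doob's maximal inequality gives $e_m(h)\le C/\sqrt m$. Since $K=2$, Theorem 2 gives a bound of the same order for every stable model. ■

*Remarks.* 1. The question in [11] was phrased in terms of the pseudo-dimension of the simulation functions of a non-convex class. In that form, too, the simple model is not the least complex. For $\theta\in\{0,1\}^d$, let state $x\in\{1,\dots,d\}$ move to the higher of two fixed states with probability $2^{-d}\theta_x$, and to the lower otherwise. The simple simulation functions have pseudo-dimension $d$. If instead each $\theta$ uses its own subinterval of $[0,1]$ of length $2^{-d}$, then at most one function takes the higher value at any point. The pseudo-dimension is then one.

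2. Pseudo-dimension alone does not control the error, which is why we have compared errors directly. In example (b), give all states the same transitions, and let the initial law be the average of the two transition laws. The simple simulation functions are monotone in $\theta$, so they have pseudo-dimension one. Every one-step distribution is at most twice the initial law. Yet the argument above, applied to all the draws in the $n$ runs, defeats every sample size that does not grow with $M$. Thus Theorem 1 of [11] needs a further hypothesis. Its proof controls covering numbers under the sampling measure, whereas the capacity bound it invokes requires all measures. Corollary 2 gives the intended conclusion for convex classes, with a different model and logarithmic dependence on $T$.

## VII. CONCLUSIONS

The least uniform error that a simulation model can guarantee is of order $\Gamma_n/n$, a quantity determined by the transition probabilities. Anchored models attain it for every class. Gumbel-max sampling needs no knowledge of the class, and loses at most a factor proportional to the number of actions. No fixed sampling rule does better in order. These statements hold for every horizon, with partial observations, and for policies with memory.

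Our notion of optimality takes the worst case over returns. A model designed for one known reward function can do better, and we have not characterized that case. It is also open when nearly optimal anchors can be computed efficiently.

## APPENDIX

*Proof of Lemma 2:* Fix a probability vector $w$ on $\Lambda$. Put

$$\psi(z):=\log\sum_aw_ae^{z_a},\qquad \bar z:=\sum_aw_az_a,$$

$$q(z):=\sum_aw_a(z_a-\bar z)^2=\frac12\sum_{a,b}w_aw_b(z_a-z_b)^2.$$

Let $m=\mathbb Eq(Z)$. By hypothesis, $\mathbb Eq(Y)\le m\le1$.

Each $\zeta_a=(Y_a-\bar Y)/3$ is centered. It is either bounded by one, or Gaussian with variance at most one. In both cases $\mathbb Ee^{\zeta_a}\le1+\mathbb E\zeta_a^2$. Since $\mathbb E\bar Y=0$ and $\log x\le x-1$,

$$\mathbb E\psi(Y/3)=\mathbb E\psi(\zeta)\le\sum_aw_a\mathbb E\zeta_a^2\le\frac m9.$$

Next, $\mathbb Eq(Z)^2\le3m$. In the bounded case this holds because $q(Z)\le1$. In the Gaussian case, Minkowski's inequality gives $\mathbb Eq(Z)^2\le3m^2$. If $m>0$, the symmetry of $Z$ and the Cauchy–Schwarz inequality give

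$$\begin{aligned}2\,\mathbb E\psi(Z)&=\mathbb E\log\sum_{a,b}w_aw_b\cosh(Z_a-Z_b)\ge\mathbb E\log(1+q(Z))\\&\ge\mathbb E\frac{q(Z)}{1+q(Z)}\ge\frac{m^2}{m+\mathbb Eq(Z)^2}\ge\frac m4.\end{aligned}$$

If $m=0$, then $\mathbb E\psi(Z)=0$. Thus $\mathbb E\psi(Y/3)\le\mathbb E\psi(Z)$ for every $w$.

Let $F(u)=\log\sum_ae^{u_a}$. Then $F(u+z)-F(u)=\psi(z)$ for the weights $w_a\propto e^{u_a}$. Replacing the summands one at a time gives

$$\mathbb EF\Big(\sum_iY^i/3\Big)\le\mathbb EF\Big(\sum_iZ^i\Big).$$

The lemma follows from $\max u\le F(u)\le\max u+\log|\Lambda|$. ■

*Proof of Lemma 6:* Fix $\mu\in S$. All sums below are over words with $p_\mu(v)>0$. Let $a(v)$ be the probability under $g$ that all of $S$ follows $v$ and then splits at the next step. Let $b(v)$ be the probability under $h$ that all of $S$ follows $v$. Put $f(v)=1-b(v)/p_\mu(v)\in[0,1]$. Stability gives $a(v)\le p_\mu(v)s_S(v)$. Therefore

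$$\Pr\nolimits_g\{S\text{ splits}\}=\sum_va(v)\le\sum_vb(v)s_S(v)+\sum_va(v)f(v).\tag{9}$$

For the first sum, work under $h$. On the event that all of $S$ has followed $v$, let $J_v$ be the number of distinct next letters. On this event,

$$\mathbb E[J_v-1\mid\mathcal F_{|v|}]\ge\sum_y\max_{\pi\in S}p_\pi(y|v)-1,$$

$$\mathbb E[J_v-1\mid\mathcal F_{|v|}]\ge\Pr\{J_v\ge2\mid\mathcal F_{|v|}\}\ge1-\sum_y\min_{\pi\in S}p_\pi(y|v).$$

Adding these gives $s_S(v)\le2\,\mathbb E[J_v-1\mid\mathcal F_{|v|}]$. Among the histories followed by all of $S$, only the one at which $S$ splits has $J_v>1$, and there $J_v\le N(S)$. So the first sum in (9) is at most $2\,\mathbb E_h[N(S)-1]$.

For the second sum, Definition 1 gives $b(vy)\le b(v)p_\mu(y|v)$. Hence $f$ is nondecreasing along every trajectory. Under $g$, the history at which $S$ splits, if there is one, is a prefix of $X^\mu$. It follows that

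$$\sum_va(v)f(v)\le\mathbb Ef(X^\mu)=1-\sum_{x\in\mathcal X^T}b(x)=\Pr\nolimits_h\{S\text{ splits}\}\le\mathbb E_h[N(S)-1].$$

Substituting both bounds in (9) proves the lemma. ■
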